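# Accelerating SGD with momentum on Markov data: time reversal decides the rate

Claude

*Autonomous unpublished manuscript*

## Abstract

MaSS, the compensated Nesterov method of Liu and Belkin, has a square-root rate on interpolating least squares when the samples are independent. We ask which Markov chains of samples preserve this rate, and show that they are exactly the reversible ones. For a fixed finite ergodic chain and condition number $\kappa$, the best constant hyper-parameters need, in the worst case, $\Theta(\kappa^{1/2})$ iterations per constant factor of error if the chain is reversible. Otherwise they need $\Theta(\kappa^{2/3})$, however fast the chain mixes.

In terms of the mixing time $\tau$ and the statistical condition number $\tilde\kappa$, we prove the bounds $O(\tau\sqrt{\kappa\tilde\kappa})$ for reversible chains and $O(\tau\kappa^{2/3}\tilde\kappa^{1/3})$ for all chains, with absolute constants.

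Irreversibility also creates a new mini-batch regime. The optimal speed grows super-linearly, as $m^{4/3}$, until the batch size $m$ reaches $\kappa^{1/8}$.

## 1 Introduction

When a model interpolates its training data, the noise of the stochastic gradient vanishes at the solution, and SGD with a constant step size converges exponentially [4]. Liu and Belkin [1] showed that Nesterov momentum need not improve this rate, and that a compensation term repairs it. Their algorithm, MaSS, starts from $u_0=w_0$ and iterates

$$w_{t+1}=u_t-\eta_1g_t,\qquad u_{t+1}=(1+\gamma)w_{t+1}-\gamma w_t+\eta_2g_t, \tag{1}$$

where $g_t$ is the stochastic gradient at $u_t$. This family contains SGD, SGD+Nesterov ($\eta_2=0$) and Heavy Ball ($\eta_1=0$, $\eta_2<0$).

The analysis in [1] uses independent samples. Samples collected along a trajectory, or by a random walk on a network, form a Markov chain instead. For SGD, this dependence costs a factor of the mixing time, up to logarithms [9]. It is natural to ask: *for which Markov chains does MaSS keep its square-root rate?*

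We show that the answer depends on whether the data look the same when played backwards. The table gives the number of iterations per constant factor of error at batch size one.

| Sampling | Guarantee for MaSS | Best tuning, for a fixed chain |
|---|---|---|
| independent | $O(\sqrt{\kappa\tilde\kappa})$ [1] | $\Theta(\kappa^{1/2})$ |
| reversible | $O(\tau\sqrt{\kappa\tilde\kappa})$ | $\Theta(\kappa^{1/2})$ |
| not reversible | $O(\tau\kappa^{2/3}\tilde\kappa^{1/3})$ | $\Theta(\kappa^{2/3})$ |

For example, let a walk on a triangle move clockwise with probability $0.51$ and counter-clockwise otherwise. It mixes in a few steps, yet its exponent is $2/3$. The unbiased walk has exponent $1/2$.

Both directions follow from one exact identity. Along the trajectory of MaSS, $g_t$ equals $Ku_t$ plus a telescoping term and a martingale difference, where $K$ is a fixed *effective Hessian*. Reversibility makes $K$ symmetric. Without it, $K$ can have a skew-symmetric part, which feeds energy into the oscillations that momentum creates.

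Our results concern the square loss and constant hyper-parameters. The lower bounds are tight in $\kappa$ and $m$. We do not claim tightness in $\tau$ or $\tilde\kappa$, nor lower bounds for other algorithms, such as those that discard samples.

Section 2 introduces the effective Hessian. Section 3 gives the lower bound, Section 4 the convergence results, and Section 5 the dependence on the batch size. Full proofs are in the appendices.

### 1.1 Related Work

For independent samples, acceleration governed by $\tilde\kappa$ is due to Jain et al. [2] and Liu and Belkin [1], with extensions in [5, 6]. Limits of classical momentum were shown in [3, 1]. The dependence on the batch size is studied in [4, 1, 7, 8], also for independent samples.

SGD on Markov data is analyzed in [9, 10, 11], and [11] advocates non-reversible chains because they can mix faster. The closest accelerated result is by Beznosikov et al. [12], who use randomized batch sizes. Under the growth condition $\|g-\nabla f\|^2\le\delta^2\|\nabla f\|^2$, they need $\tilde O(\tau(1+\delta^2)\sqrt\kappa)$ samples. For least squares, $\delta^2$ is of order $\kappa$ already for the two points $(1,\pm\kappa^{-1/2})$, so that bound can be worse than the one for SGD. We know of no earlier rate governed by $\tilde\kappa$ for Markov data, and of no earlier separation of convergence exponents by reversibility.

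Several ideas in the proofs come from elsewhere. The corrector extends the Poisson equation method of stochastic approximation [13]. The series for $K$ is a projection-operator expansion as in [14], and its symmetry is a form of Onsager reciprocity [15]. Complex eigenvalues are known to limit acceleration in games [16], and control-theoretic analysis of momentum is developed in [17]. Shaw and Whalley [18] use time-symmetric batch orders with momentum to reduce bias. Sun and Ye [19] use nearly parallel data to slow down cyclic methods.

## 2 Notations and Preliminaries

Let $P$ be an irreducible aperiodic Markov chain on $\{1,\dots,n\}$ with stationary law $\pi$. Given data $(x_i,y_i)_{i=1}^n$, put

$$f(w)=\tfrac12\sum_i\pi_i(x_i^Tw-y_i)^2,\qquad H=\sum_i\pi_ix_ix_i^T .$$

We assume interpolation and let $w^*$ be the solution closest to $w_0$. All updates lie in the span of the $x_i$. We restrict to that span and translate, so that $H\succ0$ and $w^*=0$.

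Let $L,\mu,\tilde\kappa$ be any numbers with

$$\|x_i\|^2\le L,\qquad H\succeq\mu I,\qquad x_i^TH^{-1}x_i\le\tilde\kappa\quad\text{for all } i,$$

and let $\kappa=L/\mu$. Here $L,\kappa,\tilde\kappa$ are pointwise versions of $L_1,\kappa_1,\tilde\kappa$ in [1]. Necessarily $\tilde\kappa\ge1$, and both $\kappa$ and $1/\min_i\pi_i$ are valid choices of $\tilde\kappa$.

We write $\|v\|_M^2=v^*Mv$. Constants $c,C>0$ are absolute. Constants $c_P,C_P$, and those hidden in $\asymp$, depend only on $P$.

**Streams.** A *stream* is a finite, irreducible, aperiodic, stationary Markov chain $(\xi_t)$, together with matrices $\tilde H(\xi)\succeq0$ of mean $H$ satisfying $\tilde H\preceq LI$ and $\tilde H\preceq\tilde\kappa H$. The gradient is $g_t=\tilde H(\xi_t)u_t$.

We write $\mathsf P$ for the transition operator of the stream, $\Pi$ for stationary averaging, and $\mathbb E_t$ for expectation given $\xi_0,\dots,\xi_t$. The integer $\tau\ge1$ is an upper bound on its total variation mixing time.

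A stream is *reversible* if some involution $\iota$ of its states satisfies

$$\tilde H\circ\iota=\tilde H,\qquad(\xi_0,\xi_1)\overset d=(\iota\xi_1,\iota\xi_0).$$

**Remark 1.** Mini-batches of $m$ consecutive samples of $P$ form a stream whose states are paths of $m$ indices. If $P$ has mixing time $\tau_P$, we may take $\tau=\lceil\tau_P/m\rceil+1$. If $P$ satisfies detailed balance, this stream is reversible, with $\iota$ reversing the path. An ergodic non-backtracking walk also gives a reversible stream, on the states (previous, current, next vertex).

**Convergence speed.** The speed of a run is
$$s=-\limsup_{t\to\infty} t^{-1}\log\mathbb E\|u_t\|^2 .$$
Let $\mathcal D_\kappa$ be the class of datasets, in any dimension, with $\|x_i\|\le1$ and $H\succeq I/\kappa$. For batch size $m$, define

$$s^*(m,\kappa)=\sup_{\eta_1\ge0,\ \eta_2\in\mathbb R,\ \gamma\in[0,1)}\ \ \inf_{\mathcal D_\kappa,\ w_0}\ s .$$

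The hyper-parameters may thus depend on $P$, $m$ and $\kappa$.

### 2.1 The Effective Hessian

Put $p_t=u_t-w_t$, $\eta=\eta_1$, $\beta=\gamma\eta_1-\eta_2$ and $\alpha=1-\gamma$. Then Eq. 1 becomes

$$p_{t+1}=\gamma p_t-\beta g_t,\qquad u_{t+1}=u_t+p_{t+1}-\eta g_t,\qquad p_0=0. \tag{2}$$

Let $\gamma_j=\gamma+\dots+\gamma^j$, with $\gamma_0=0$. The gradient $g_t$ is subtracted from $u_{t+j}$ with weight $k_j=\eta+\beta(1+\gamma_{j-1})$. For complex $z$ with $|z|\ge1$, define

$$Q_j=\mathsf P^j-\Pi,\qquad \mathcal G_z=\sum_{j\ge1}k_jz^{-j}Q_j,\qquad \bar k=3\sum_{j\ge1}|k_j|\,2^{-j/(2\tau)} .$$

The operators act entrywise on vector and matrix functions of the state.

**Proposition 1 (Effective Hessian).** *Let $\gamma\in[0,1]$, $|z|\ge1$ and $\bar kL\le1/4$. There is a unique matrix function $D$ with $D=(I-\mathcal G_zD)\tilde H$. Put*

$$K(z)=\Pi D,\qquad e_t=\sum_{j\ge0}z^{-j}(Q_jD)(\xi_t)\,(u_t+\gamma_jp_t).$$

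*Then $K(z)$ is analytic for $|z|>1$, and:*

1. $g_t=K(z)u_t+e_t-z^{-1}\mathbb E_te_{t+1}$.
2. $\|H^{-1/2}(K(z)-H)H^{-1/2}\|\le\frac43\bar kL$.
3. *If the stream is reversible, then $K(z)^T=K(z)$.*

The proof is in Appendix A. We call $K=K(1)$ the effective Hessian and write $K_+$ and $K_-$ for its symmetric and skew parts. Its *asymmetry* is

$$\Delta=\|H^{-1/2}K_-H^{-1/2}\|.$$

For independent samples, $K=H$.

## 3 Loss of Acceleration under Irreversible Sampling

In this section we show that no choice of hyper-parameters gives the square-root rate on an irreversible chain. The proofs are in Appendix B.

**Theorem 1 (Loss of acceleration).** *Suppose $P$ does not satisfy detailed balance. There is $m_0=m_0(P)$ such that, for $\kappa\ge16$ and for $m=1$ or $m\ge m_0$,*

$$s^*(m,\kappa)\le C_P\min\{\kappa^{-1/2},\ m^{4/3}\kappa^{-2/3}\}.$$

The intuition for $m=1$ is as follows. Suppose that $\eta$ and $\beta$ are comparable. A pair of directions with curvature $\lambda$ oscillates at frequency $\sqrt{\eta\lambda}$ and is damped at a rate of order $\alpha+\eta\lambda$. An asymmetry of order $\eta$ amplifies the oscillation at rate $\eta\sqrt{\eta\lambda}$. When $\lambda$ is a small multiple of $\eta$, stability therefore requires $\alpha\gtrsim\eta^2$. The flattest direction converges at speed at most of order $\min\{\sqrt{\eta/\kappa},\ \eta/(\alpha\kappa)\}$, which is then $O(\kappa^{-2/3})$.

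In particular, tunings designed for independent samples become unstable.

**Corollary 1.** *Let $P$ be as in Theorem 1 and let $m=1$. Suppose that $0\le\eta_2\le\eta_1\le2$, that $\eta_1-\eta_2$ stays bounded away from zero, and that $\gamma\to1$ as $\kappa\to\infty$. For all large $\kappa$, there is a dataset in $\mathcal D_\kappa$ on which $\limsup_t(\mathbb E\|u_t\|)^{1/t}>1$ for almost every initialization.*

This covers the optimal tuning of [1] for the class $\mathcal D_\kappa$, even if $L$ and $\tilde\kappa$ are first inflated by any function of the mixing time.

**Remark 2.** Theorem 1 is a worst-case statement over datasets with one sample per state. If a state may carry several samples, so that its Hessian need not have rank one, then for each $m$ and $\kappa$ a *single* problem gives the same bound for all hyper-parameters.

## 4 MaSS on Markov Data: Convergence and Acceleration

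We now show that a small asymmetry is enough for convergence at the expected rate.

**Theorem 2 (Convergence of MaSS).** *There are absolute constants $c,C$ such that the following holds for every stream. Given $\eta,\theta>0$, set*

$$\alpha=\sqrt{\eta\theta\mu},\qquad\eta_1=\eta,\qquad\gamma=1-\alpha,\qquad\eta_2=(\gamma-\theta)\eta .$$

*Suppose that*

$$\tau(\eta L+\theta\tilde\kappa)\le c,\qquad\eta\mu\le\theta,\qquad\Delta^2\le c\,\alpha/\theta. \tag{3}$$

*Then, for all $t$,*

$$\mathbb Ef(u_t)+\mathbb Ef(w_t)\le\frac C\eta\Big(1-\frac\alpha{12}\Big)^{2t}\|w_0-w^*\|^2 .$$

**Remark 3.** Here $\beta=\theta\eta$, so $k_j\le\eta(1+\theta j)$. The first condition in Eq. 3 therefore gives $\bar kL\le C\tau\eta L\le1/4$. Hence $K$ is well defined, and $\Delta\le C\tau\eta L$.

*Proof sketch.* By Proposition 1, MaSS is a deterministic momentum method for the matrix $K_+$, driven by three inputs: a martingale difference, the increment $e_t-e_{t+1}$, and $K_-u_t$. We bound each input by the exponentially weighted sum of the losses. We then bound that sum by the inputs, using the frequency response of the deterministic method. Eq. 3 makes the gain of this loop less than one. Appendix C has the full proof.

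**Hyper-parameter selection.** Take $\tilde\kappa\le\kappa$, let $c'$ be a small absolute constant, and set

$$\theta=\frac{c'}{\tau\tilde\kappa},\qquad \eta_{\rm rev}=\frac{c'}{\tau L},\qquad \eta_{\rm gen}=\frac{c'}{\tau L}\Big(\frac{\tilde\kappa}{\kappa}\Big)^{1/3}.$$

Both step sizes satisfy the first two conditions in Eq. 3. For a reversible stream $\Delta=0$, so the third condition holds too. With $\eta_{\rm gen}$ we have $\alpha/\theta=(\tilde\kappa/\kappa)^{2/3}$, and Remark 3 gives $\Delta^2\le Cc'^2(\tilde\kappa/\kappa)^{2/3}$. So $\eta_{\rm gen}$ satisfies the third condition for every stream. This proves the following theorem.

**Theorem 3 (Acceleration of MaSS).** *With these choices, the conclusion of Theorem 2 holds with*

$$\alpha=\frac{c'}{\tau\sqrt{\kappa\tilde\kappa}}\ \ \text{for reversible streams},\qquad \alpha=\frac{c'}{\tau\,\kappa^{2/3}\tilde\kappa^{1/3}}\ \ \text{for all streams}.$$

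**Remark 4.** Both time scales improve on the $\tau\kappa$ of SGD when $\tilde\kappa\ll\kappa$. Neither has a logarithmic factor, or any further dependence on the dimension or the number of states.

## 5 Super-linear Scaling and Saturation

A batch of $m$ consecutive samples is correlated with its neighbors mainly through its two ends. Each end has weight of order $1/m$, so the asymmetry falls as $m^{-2}$. This determines the optimal speed; the proof is in Appendix D.

**Theorem 4 (Optimal speed).** *Let $\kappa\ge16$. If $P$ satisfies detailed balance, then $s^*(m,\kappa)\asymp\kappa^{-1/2}$ for all $m$. Otherwise, for $m=1$ and all $m\ge m_0$,*

$$s^*(m,\kappa)\asymp\min\{\kappa^{-1/2},\ m^{4/3}\kappa^{-2/3}\}.$$

For a fixed chain, the three regimes of [1] affect only the constants. An irreversible chain has two regimes on a larger scale.

**Super-linear scaling: $m_0\le m\le\kappa^{1/8}$.** One iteration with batch size $m$ is worth about $m^{4/3}$ iterations with batch size one. The number of samples per constant factor of error is $\asymp\kappa^{2/3}m^{-1/3}$, so larger batches save samples as well as iterations. By comparison, the speed in [1] grows at most linearly in $m$.

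**Saturation: $m\ge\kappa^{1/8}$.** The speed is $\asymp\kappa^{-1/2}$, as with exact gradients. Among the batch sizes covered by Theorem 4, the sample cost is smallest at $m\asymp\kappa^{1/8}$. There it is $\asymp\kappa^{5/8}$, still polynomially above the $\kappa^{1/2}$ of a reversible chain.

## A Additional Preliminaries

### A.1 Generating Functions and Mixing

Put $a=\eta_1-\eta_2=\alpha\eta+\beta$ and $h=\gamma\eta_1\ge0$. Then

$$k_j=a(1+\gamma_{j-1})+h\gamma^{j-1},\qquad k_1=a+h .$$

In particular, $0\le k_j\le jk_1$ when $a\ge0$. Define

$$N(z)=a+k_1(z-1)=\eta(z-\gamma)+\beta z,\qquad\chi_\lambda(z)=(z-1)(z-\gamma)+\lambda N(z).$$

Write $\hat u(z)=\sum_{t\ge0}u_tz^{-t}$, and similarly for other sequences. Wherever the series converge, Eq. 2 gives

$$(z-\gamma)\hat p=-\beta\hat g,\qquad(z-1)(z-\gamma)\hat u+N\hat g=z(z-\gamma)u_0. \tag{4}$$

**Lemma 1.** *For scalars $c_j$, let $\bar c=3\sum_{j\ge0}|c_j|2^{-j/(2\tau)}<\infty$. There is a Markov operator $\mathsf A$ preserving the stationary law such that, for every function $\varphi$ with values in a normed space,*

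$$\Big\|\sum_jc_jQ_j\varphi\Big\|^2\le\bar c^{\,2}\,\mathsf A\big(\|\varphi\|^2\big)\quad\text{pointwise}.$$

*Proof.* The total variation distance to stationarity after $j$ steps is at most $2^{-\lfloor j/\tau\rfloor}$ [20, §4.5]. So each row of $Q_j$ has $\ell_1$ norm at most $4\cdot2^{-j/\tau}$. With $\mathsf A_j=(\mathsf P^j+\Pi)/2$, Cauchy–Schwarz gives
$$\|Q_j\varphi\|^2\le8\cdot2^{-j/\tau}\mathsf A_j(\|\varphi\|^2).$$
Let $\mathsf A$ be the average of the $\mathsf A_j$ with weights proportional to $|c_j|2^{-j/(2\tau)}$, and apply Cauchy–Schwarz again. ∎

In particular, $\mathcal G_z$ has norm at most $\bar k$ on both $L^2$ and $L^\infty$.

### A.2 Proof of Proposition 1

The map $D\mapsto(\mathcal G_zD)\tilde H$ has norm at most $1/4$ in the supremum norm. The Neumann series gives existence, uniqueness and analyticity.

By Eq. 2,
$$u_{t+1}+\gamma_jp_{t+1}=u_t+\gamma_{j+1}p_t-k_{j+1}g_t,$$
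and this vector is determined by $\xi_0,\dots,\xi_t$. Since $\mathsf PQ_j=Q_{j+1}$,

$$z^{-1}\mathbb E_te_{t+1}=e_t-\big(D(\xi_t)-K(z)\big)u_t-(\mathcal G_zD)(\xi_t)\,g_t=e_t+K(z)u_t-g_t .$$

This is part 1.

Let $\mathcal H$ be multiplication by $\tilde H$. Let $\langle\varphi',\varphi\rangle=\Pi(\varphi'^T\varphi)$, and take operator adjoints with respect to this bilinear form. For a constant vector $v$, the function $D^Tv$ solves $(I+\mathcal H\mathcal G_z)D^Tv=\mathcal Hv$. Hence

$$v^TK(z)v'=\sum_{r\ge0}(-1)^r\big\langle v',(\mathcal H\mathcal G_z)^r\mathcal Hv\big\rangle. \tag{5}$$

The term $r=0$ is $v^THv'$. Since $\|\mathcal Hv\|_{L^2}^2\le L\|v\|_H^2$, the term $r\ge1$ has modulus at most $(\bar kL)^r\|v\|_H\|v'\|_H$. This gives part 2.

For a reversible stream, $\mathsf P^*=\iota\mathsf P\iota$, and so $\mathcal G_z^*=\iota\mathcal G_z\iota$. Composition with $\iota$ preserves the pairing, commutes with $\mathcal H$, and fixes constants. Each term of Eq. 5 is therefore symmetric in $v$ and $v'$. ∎

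We record one more bound. For a constant matrix $W$, the function $F=W(I-\mathcal G_zD)\tilde H^{1/2}$ satisfies
$$F=W\tilde H^{1/2}-\mathcal G_z(F\tilde H^{1/2})\,\tilde H^{1/2}.$$
Thus $\max\|F\|\le2\max\|W\tilde H^{1/2}\|$. Since $WD=F\tilde H^{1/2}$,

$$\|WD(\xi)v\|^2\le4\max_{\xi'}\|W\tilde H(\xi')^{1/2}\|^2\cdot v^T\tilde H(\xi)v. \tag{6}$$

### A.3 The Effective Hessian of Mini-batches

From here on, $P$ acts on the mean-zero functions in $L^2(\pi)$. On that space, $\|P^j\|\le C_P\vartheta^j$ for some $\vartheta<1$. Define $\varphi_v(i)=(x_ix_i^T-H)v$ and

$$\Gamma_z=\sum_{j\ge1}k_jz^{-j}P^{(j-1)m+1}(I-P^m)^2(I-P)^{-2}.$$

**Lemma 2.** *For batches of size $m$, with $a\ge0$, $|z|\ge1$ and $\bar kL\le1/4$,*

$$\big|v^T(K(z)-H)v'+m^{-2}\langle\varphi_{v'},\Gamma_z\varphi_v\rangle\big|\le C_P\frac{(k_1L)^2}{m^2}\|v\|_H\|v'\|_H .$$

*In particular, $\Delta\le C_Pk_1L/m^2$.*

*Proof.* We have $\mathcal Hv=Hv+\bar\varphi_v$, where the bar denotes the average over the batch. For $j\ge1$,

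$$\langle\bar\varphi_{v'},Q_j\bar\varphi_v\rangle=\frac1{m^2}\sum_{l,l'=1}^m\langle\varphi_{v'},P^{jm+l-l'}\varphi_v\rangle .$$

Summing the geometric series shows that the term $r=1$ of Eq. 5 is $-m^{-2}\langle\varphi_{v'},\Gamma_z\varphi_v\rangle$.

Next, $Q_j\bar\varphi_v$ equals $m^{-1}\sum_{l=1}^mP^{(j-1)m+l}\varphi_v$, evaluated at the last index of the batch. Since $\|\varphi_v\|_{L^2}^2\le L\|v\|_H^2$,

$$\|\mathcal G_z\mathcal Hv\|_{L^2}\le C_Pk_1m^{-1}\sqrt L\,\|v\|_H .$$

The same bound holds for $\mathcal G_z^*$, using the time-reversed chain and the first index. The terms $r\ge2$ of Eq. 5 sum to at most $\frac43L\|\mathcal G_z^*\mathcal Hv'\|_{L^2}\|\mathcal G_z\mathcal Hv\|_{L^2}$, which proves the estimate. The last claim follows from $\|\Gamma_z\|\le C_Pk_1$ and $k_1L\le\bar kL$. ∎

## B Proof of Theorem 1

Two one-dimensional datasets constrain the hyper-parameters of any fast method. We then show that such hyper-parameters diverge on a three-dimensional dataset.

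If $\beta=0$, Eq. 2 is SGD and does not depend on $\gamma$. In that case we take $\gamma=\eta_2=0$.

**Lemma 3.** *Suppose the speed is at least $s>0$ on both datasets $x_i\equiv1$ and $x_i\equiv\kappa^{-1/2}$. Put $\delta=1-e^{-s/2}$. Then*

$$0<a\le k_1\le4,\qquad\delta^2\le\frac a\kappa,\qquad\delta\le\frac{2a}{\alpha\kappa}.$$

*For $\kappa\ge16$, it follows that $s\le4\delta\le8\kappa^{-1/2}$.*

*Proof.* If $x_i\equiv\sqrt\lambda$, Eq. 4 gives $\hat u=z(z-\gamma)u_0/\chi_\lambda$. Since $\chi_\lambda(\gamma)=\lambda\beta\gamma$, no non-zero root of $\chi_\lambda$ cancels. So both roots satisfy $|z_i|\le1-\delta$. Therefore

$$\lambda a=\chi_\lambda(1)=(1-z_1)(1-z_2)\ge\delta^2,\qquad\frac{\alpha+\lambda k_1}{\lambda a}=\frac{\chi_\lambda'(1)}{\chi_\lambda(1)}=\sum_i\frac1{1-z_i}\le\frac2\delta .$$

Apply these with $\lambda=1/\kappa$. With $\lambda=1$, we get $\alpha+k_1=2-z_1-z_2\le4$. For $\kappa\ge16$ we have $\delta\le2\kappa^{-1/2}\le1/2$, so $s=-2\log(1-\delta)\le4\delta$. ∎

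**Lemma 4.** *Suppose $P$ does not satisfy detailed balance. There are $c_P$ and $m_0$ such that the skew part of*

$$\Lambda_{m,b}=P(I-P)^{-2}(I-bP^m)$$

*has norm at least $c_P$ for all $b\in[0,1]$, whenever $m=1$ or $m\ge m_0$.*

*Proof.* Let $R=\frac12(I+P)(I-P)^{-1}$, with symmetric and skew parts $R_+$ and $R_-$. For $\varphi=(I-P)\phi$,
$$2\langle\varphi,R\varphi\rangle=\|\phi\|^2-\|P\phi\|^2\ge0,$$
so $R_+\succeq0$. Also $R_-\ne0$, because $P=(2R-I)(2R+I)^{-1}$ is not self-adjoint. Now

$$\Lambda_{1,b}=(1-b)\big(R^2-\tfrac14I\big)+b\big(R-\tfrac12I\big).$$

In an orthonormal eigenbasis of $R_+$, with eigenvalues $r_j\ge0$, the skew part of $\Lambda_{1,b}$ has entries
$$\big((1-b)(r_j+r_l)+b\big)(R_-)_{jl}.$$
These can all vanish only if $b=0$ and $R_+R_-=0$.

In that case, take an eigenvector of $R_-$ with non-zero, hence imaginary, eigenvalue. It lies in the range of $R_-$, so $R_+$ annihilates it, and it is an eigenvector of $R$. Then $P$ has an eigenvalue of modulus one on mean-zero functions, contradicting ergodicity.

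Compactness of $[0,1]$ gives the claim for $m=1$. As $m\to\infty$, $\Lambda_{m,b}\to\Lambda_{1,0}$ uniformly in $b$, which gives the claim for large $m$. ∎

**Lemma 5.** *Let $P$ and $m$ be as in Lemma 4. There is $c_1=c_1(P)>0$ such that the following holds whenever*
$$0<a\le k_1\le4,\qquad 0\le\alpha\le c_1^2a^2/m^4 .$$
*Some dataset in $\mathbb R^3$ with $\|x_i\|\le1$ and $H\succeq\frac{c_1^2a}{2m^4}I$ has $\limsup_t(\mathbb E\|u_t\|)^{1/t}>1$ for almost every $u_0$.*

*Proof.* Constants in $O(\cdot)$ depend only on $P$. Let $\lambda_0>0$ be sufficiently small in terms of $P$, and set

$$c_1=\lambda_0^2,\qquad\omega=\frac{c_1a}{m^2},\qquad\lambda=\frac{\omega^2}a,\qquad\epsilon=\frac{\lambda_0k_1}{m^2}.$$

Then $\lambda\le4\lambda_0^4$, and

$$\alpha/\omega\le\omega\le k_1\omega/a=\epsilon\lambda_0. \tag{7}$$

*The dataset.* Let $\Lambda=\Lambda_{m,h/k_1}$, and let $\sigma\ge c_P$ be the norm of its skew part $\Lambda_-$. Choose a unit function $\phi_1$ with $\|\Lambda_-\phi_1\|=\sigma$, and put $\phi_2=\Lambda_-\phi_1/\sigma$. Then $1,\phi_1,\phi_2$ are orthonormal. The $2\times2$ matrix $M_{jl}=\langle\phi_l,\Lambda\phi_j\rangle$ has norm $O(1)$ and equals $M_++\sigma J$, where $M_+$ is symmetric and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Define

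$$B=(I-\epsilon M_+)^{-1/2},\qquad\Theta=\operatorname{diag}(\sqrt{\lambda_0},\sqrt\lambda B),\qquad x_i=\Theta\,(1,\phi_1(i),\phi_2(i))^T .$$

Since $B=I+O(\lambda_0)$, we have $H=\Theta^2\succeq\frac\lambda2I$. We may take $L=O(\lambda_0)$, so $L\le1$ and $\bar kL\le1/4$.

*Its effective Hessian.* Let $|z|\ge1$ and $|z-1|\le2\omega$. Replacing $k_jz^{-j}$ by $aj+h$ in $\Gamma_z$ gives exactly $k_1\Lambda$. The error in the $j$-th coefficient is at most $k_1j^2(\alpha+|z-1|)$. Hence $\Gamma_z=k_1(\Lambda+O(\lambda_0))$.

For $v=\Theta^{-1}(b_0,b_1,b_2)^T$, the first coordinate of $\varphi_v$ is $\sqrt{\lambda_0}(b_1\phi_1+b_2\phi_2)$. Its other coordinates are $O(\sqrt\lambda\,\|b\|)$. Lemma 2 therefore yields

$$\Theta^{-1}K(z)\Theta^{-1}=I-\epsilon\operatorname{diag}(0,M)+O(\epsilon\lambda_0). \tag{8}$$

*An unstable root.* Put $\nu=\epsilon\sigma\det B\asymp\epsilon$, so that $B(I-\epsilon M)B=I-\nu J$. For complex $y$ with $|y-\mathrm i|\le1/2$, let

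$$z=1+q,\qquad q=\mathrm i\omega\sqrt{1-\nu y},$$

with the principal square root. Since $\operatorname{Im}y>0$, we have $\operatorname{Re}q>0$, and so $|z|>1$. Also $\omega/2\le|q|\le2\omega$.

Let $\psi=(z-1)(z-\gamma)/N(z)$. By Eq. 7,

$$\frac\psi\lambda=\frac{q^2}{\omega^2}\cdot\frac{1+\alpha/q}{1+k_1q/a}=-1+\nu y+O(\nu\lambda_0).$$

With $\Xi=\operatorname{diag}(\lambda_0,\lambda,\lambda)^{-1/2}$, Eq. 8 gives

$$\Xi\big(\psi I+K(z)\big)\Xi=\begin{pmatrix}1+O(\lambda_0)&O(\nu\lambda_0)\\O(\nu\lambda_0)&\nu\big(yI-J+O(\lambda_0)\big)\end{pmatrix}.$$

The determinant is analytic in $y$ and equals $\nu^2(y^2+1+O(\lambda_0))$. On the circle $|y-\mathrm i|=1/2$ we have $|y^2+1|\ge3/4$. By Rouché's theorem, $\psi I+K(z)$ is singular at some $z$ with $|z|>1$.

*Divergence.* Fix this $z$, and suppose that $\sum_t|z|^{-t}\mathbb E\|u_t\|<\infty$. The same then holds for $g_t$, $p_t$ and $e_t$. Stationarity gives $\mathbb Ee_0=0$. Summing part 1 of Proposition 1 against $z^{-t}$ gives $\mathbb E\hat g=K(z)\mathbb E\hat u$. By Eq. 4,

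$$N(z)\big(\psi I+K(z)\big)\mathbb E\hat u=z(z-\gamma)u_0 .$$

So $u_0$ lies in a fixed proper subspace. For every other $u_0$, we have $\limsup_t(\mathbb E\|u_t\|)^{1/t}\ge|z|>1$. ∎

**Proof of Theorem 1.** Take hyper-parameters with speed at least $s>0$ on all of $\mathcal D_\kappa$. Lemma 3 applies, and Lemma 5 leaves two possibilities.

- If $\alpha>c_1^2a^2/m^4$, then $\delta^3\le\frac a\kappa\cdot\frac{2a}{\alpha\kappa}\le\frac{2m^4}{c_1^2\kappa^2}$.
- Otherwise the dataset of Lemma 5 must lie outside $\mathcal D_\kappa$. Then $a<\frac{2m^4}{c_1^2\kappa}$, and $\delta^3\le\delta^2\le\frac{2m^4}{c_1^2\kappa^2}$.

In both cases $s\le4\delta\le C_Pm^{4/3}\kappa^{-2/3}$. Lemma 3 also gives $s\le8\kappa^{-1/2}$. ∎

**Proof of Corollary 1.** Here $k_1\le2\eta_1\le4$, $a$ is bounded below, and $\alpha\to0$. For large $\kappa$, Lemma 5 applies and its dataset lies in $\mathcal D_\kappa$. ∎

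**Proof of Remark 2.** The triples $(a,h,\gamma)$ that satisfy the hypotheses of Lemma 5 and $a\ge2m^4/(c_1^2\kappa)$ form a compact set. For a fixed dataset, an unstable root persists under small changes of the triple, by Rouché's theorem. So finitely many of the datasets from Lemma 5 cover this set.

Give each state the direct sum of its Hessians in these datasets and of the scalars $1$ and $1/\kappa$. The blocks evolve separately, so the proof of Theorem 1 applies to this one problem. ∎

## C Proof of Theorem 2

Put $\varepsilon=\tau(\eta L+\theta\tilde\kappa)$ and $\rho_0=1-\alpha/12$. By Eq. 3, $\alpha\le\theta\le\varepsilon/\tau$. By Proposition 1, $H/2\preceq K_+\preceq2H$. We write $\oint$ for the average over the circle $|z|=\rho$.

We first bound the frequency response of the deterministic method.

**Lemma 6.** *Let $\lambda\in[\mu/2,2L]$, $\rho\in[\rho_0,2]$ and $T=\lambda N/\chi_\lambda$. On $|z|=\rho$,*

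$$|T|^2\le\frac{C\theta}\alpha,\qquad|(z-1)T|\le C(\eta\lambda+\theta),$$

$$\oint|T|^2\le C(\eta\lambda+\theta),\qquad\oint\Big|\frac{z(z-\gamma)}{\chi_\lambda}\Big|^2\le\frac C{\eta\lambda}.$$

*Proof.* With $q=z-1$, we have $\chi_\lambda=q^2+Aq+B$, where $A=\alpha+\lambda k_1\le1$ and $B=\lambda a$. Since $\eta\le k_1\le2\eta$ and $\beta\le a\le2\beta$,

$$\frac\alpha4\le\frac BA\le2\theta,\qquad\frac B{A^2}\le\frac\theta\alpha,\qquad\alpha^2\le2B,\qquad\sqrt B\le\eta\lambda+\theta. \tag{9}$$

We claim that

$$|\chi_\lambda|\ge cA|q|,\qquad\oint\Big|\frac q{\chi_\lambda}\Big|^2\le\frac CA,\qquad\oint\frac1{|\chi_\lambda|^2}\le\frac C{AB}. \tag{10}$$

Let $z_1,z_2$ be the roots of $\chi_\lambda$. We use the identity $\oint|z-z_i|^{-2}=(\rho^2-|z_i|^2)^{-1}$, valid for $|z_i|<\rho$.

*Case 1: non-real roots.* Here $|z_i|^2=\gamma(1-\eta\lambda)$, so $|z_i|\le1-A/6$ and $\rho-|z_i|\ge A/12$. Let $M=\max_i|z-z_i|$. Then $M\ge|q+A/2|$, so $|q|\le7M$ and $\sqrt B=|1-z_i|\le8M$. Eq. 10 follows from $|\chi_\lambda|=M\min_i|z-z_i|$.

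*Case 2: real roots.* Write $z_i=1-q_i$, with $0<q_1\le q_2\le A$. Then $q_2\ge A/2$ and $q_1=B/q_2\ge\alpha/4$. Hence $\rho-z_i\ge2q_i/3$, and $|q|\le\frac52|z-z_1|$. Eq. 10 follows from
$$\Big|\frac q{\chi_\lambda}\Big|\le\frac{5}{2|z-z_2|},\qquad\frac1{|\chi_\lambda|}\le\frac3{2q_2|z-z_1|}.$$

Next, if $|q|\notin[\sqrt B/2,2\sqrt B]$, then
$$|q|^2+B\le C|q^2+B|\le C(|\chi_\lambda|+A|q|).$$
Otherwise $|q|^2+B\le C\sqrt B|q|$. In both cases, Eq. 10 gives

$$|q|^2+B\le C(1+\sqrt B/A)\,|\chi_\lambda| .$$

Since $T=(\lambda k_1q+B)/\chi_\lambda$ and $\lambda k_1\le A$, we obtain

$$|T|\le C\Big(1+\frac{\sqrt B}A\Big),\qquad|qT|\le C\Big(\lambda k_1+\sqrt B+\frac BA\Big),\qquad\oint|T|^2\le C\Big(\lambda k_1+\frac BA\Big).$$

With Eq. 9, these are the first three claims. For the last, $|z-\gamma|\le|q|+\alpha$ bounds the integral by $C/A+C\alpha^2/(AB)\le C/(\eta\lambda)$. ∎

**Notations and proof setup.** For a random sequence $(v_t)$, define

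$$[\![v]\!]^2=\sum_{t\ge0}\rho^{-2t}\,\mathbb E\|v_t\|^2=\mathbb E\oint\|\hat v\|^2 .$$

A subscript indicates a different norm on $v_t$. We will use
$$\|v\|_*^2=\eta\|v\|^2+\theta\|v\|_{H^{-1}}^2 .$$

Let $\mathcal S$ be the set of matrix functions with $0\preceq S(\xi)\preceq LI$ and $\Pi S\preceq H$. It contains $\tilde H$ and $H$, and it is preserved by the operators $\mathsf A$ of Lemma 1. Set

$$Y=[\![u]\!]_H,\qquad Z^2=\sup_{S\in\mathcal S}\sum_t\rho^{-2t}\,\mathbb E\,u_t^TS(\xi_t)u_t,\qquad I_0=\frac{\|u_0\|}{\sqrt\eta},\qquad X=Z+I_0 .$$

Note that $Y\le Z$, $[\![g]\!]\le\sqrt LZ$ and $[\![g]\!]_{H^{-1}}\le\sqrt{\tilde\kappa}Z$. We take $D$ and $e_t$ from Proposition 1 at $z=1$.

In Steps 1–4, fix $\rho\in[\rho_0,1+1/\tau]$ such that $Y<\infty$. Since $\rho>\gamma$, all the norms below are then finite. Also $|\rho-1|\le1/\tau$.

**Step 1: the iterate moves little in one mixing time.** Eq. 4 gives two expressions for $\hat p$:

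$$\hat p=-\frac{\beta\hat g}{z-\gamma}=\frac\beta N\big((z-1)\hat u-zu_0\big).$$

On the circle, $|N|\ge\beta\rho$ and $|z-1|\le3|z-\gamma|$. Take the inner product of $\hat p$ with the second expression, and use the first expression in the term containing $\hat u$. After Young's inequality,

$$\|\hat p\|^2\le C\beta\|\hat g\|_{H^{-1}}\|\hat u\|_H+\frac{\beta^2\rho^2}{|N|^2}\|u_0\|^2 .$$

Moreover,
$$\oint\frac{\beta^2\rho^2}{|N|^2}=\frac{\beta^2\rho^2}{k_1^2\rho^2-\gamma^2\eta^2}\le\frac\beta{2\eta}.$$
Hence $[\![p]\!]^2\le C\beta\sqrt{\tilde\kappa}X^2$.

Let $d_t=u_{t+1}-u_t=p_{t+1}-\eta g_t$. Since $\tau^2L\beta\tilde\kappa\le\varepsilon^2$ and $\tau\eta L\le\varepsilon$, both $\tau\sqrt L[\![p]\!]$ and $\tau\sqrt L[\![d]\!]$ are at most $C\varepsilon X$.

For $\rho\neq1$, we have $(z-1)\hat u=\hat d+zu_0$, $|z-1|\ge|\rho-1|$ and $\oint|z-1|^{-2}=|\rho^2-1|^{-1}$. These give
$$|\rho-1|\,[\![u]\!]\le[\![d]\!]+C|\rho-1|^{1/2}\|u_0\|,$$
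which is trivial for $\rho=1$. Altogether,

$$\tau\sqrt L\,\big([\![p]\!]+[\![d]\!]+|\rho-1|\,[\![u]\!]\big)\le C\sqrt\varepsilon\,X. \tag{11}$$

**Step 2: decoupling the iterate from the current state.** For $S\in\mathcal S$, let $V=\sum_{j\ge0}Q_jS$, so that $V-\mathsf PV=S-\Pi S$. By Lemma 1,
$$\|Vv\|^2\le C\tau^2L\,v^T(\mathsf AS)v .$$
In particular $\|V\|\le C\tau L$. With $F_t=\mathbb E\,u_t^TV(\xi_t)u_t$,

$$\mathbb E\,u_t^T\big(S(\xi_t)-\Pi S\big)u_t=F_t-F_{t+1}+\mathbb E\big[2d_t^TV(\xi_{t+1})u_{t+1}-d_t^TV(\xi_{t+1})d_t\big].$$

Sum this with weights $\rho^{-2t}$, using
$$\sum_t\rho^{-2t}(F_t-F_{t+1})=\rho^2F_0+(1-\rho^2)\sum_t\rho^{-2t}F_t .$$
Since $\mathsf AS\in\mathcal S$, Cauchy–Schwarz and the supremum over $S$ give

$$Z^2\le Y^2+C\tau L\|u_0\|^2+C\tau\sqrt L\big(|\rho-1|\,[\![u]\!]+[\![d]\!]\big)Z+C\tau L[\![d]\!]^2 .$$

By Eq. 11,

$$Z^2\le Y^2+C\sqrt\varepsilon\,X^2. \tag{12}$$

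**Step 3: the corrector and the martingale.** Take $W=(\eta I+\theta H^{-1})^{1/2}$, for which $\|W\tilde H^{1/2}\|^2\le\varepsilon/\tau$. Eq. 6 gives
$$\|Dv\|_*^2\le\frac{4\varepsilon}\tau\,v^T\tilde Hv .$$
Apply Lemma 1 with $c_j=1$ and with $c_j=\gamma_j\le j$. For some $S\in\mathcal S$,

$$\|e_t\|_*^2\le C\varepsilon\tau\big(u_t^TS(\xi_t)u_t+\tau^2L\|p_t\|^2\big).$$

Consequently $[\![e]\!]_*^2\le C\varepsilon\tau X^2$ and $\|e_0\|_*^2\le CI_0^2$.

Let $n_t=g_t-Ku_t$. By Jensen's inequality, $\|Kv\|_*^2\le4(\varepsilon/\tau)\|v\|_H^2$, so $[\![n]\!]_*\le3\sqrt{\varepsilon/\tau}\,Z$.

Let $\zeta_t=e_{t+1}-\mathbb E_te_{t+1}$. Proposition 1 says that $\mathbb E_te_{t+1}=e_t-n_t$. Thus
$$\mathbb E\|\zeta_t\|_*^2=\mathbb E\|e_{t+1}\|_*^2-\mathbb E\|e_t-n_t\|_*^2 .$$
Summing with weights $\rho^{-2t}$,

$$[\![\zeta]\!]_*^2\le|\rho^2-1|\,[\![e]\!]_*^2+2[\![e]\!]_*[\![n]\!]_*\le C\varepsilon X^2 .$$

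**Step 4: closing the loop.** By Proposition 1,
$$g_t=K_+u_t+K_-u_t+e_t-e_{t+1}+\zeta_t .$$
Consider the coordinate along a unit eigenvector of $K_+$ with eigenvalue $\lambda$. In this coordinate, Eq. 4 reads

$$\sqrt\lambda\,\hat u=\sqrt\lambda\,\frac{z(z-\gamma)}{\chi_\lambda}u_0-\frac T{\sqrt\lambda}\Big(K_-\hat u-(z-1)\hat e+(ze_0+\hat\zeta)\Big).$$

We take mean squares over the circle and sum over an orthonormal eigenbasis, using Lemma 6 and $K_+^{-1}\preceq2H^{-1}$. The four terms contribute as follows.

- The initial term contributes at most $CI_0^2$.
- The skew term contributes at most $C(\theta/\alpha)\Delta^2Y^2$.
- Since $\eta\lambda+\theta\le2\varepsilon/\tau$, the term $(z-1)\hat e$ contributes at most $C(\varepsilon/\tau)[\![e]\!]_*^2\le C\varepsilon^2X^2$.
- In each coordinate, $e_0,\zeta_0,\zeta_1,\dots$ are orthogonal in $L^2$. So $\mathbb E|ze_0+\hat\zeta|^2$ is constant on the circle, and the bound on $\oint|T|^2$ applies. This term contributes at most $C(\mathbb E\|e_0\|_*^2+[\![\zeta]\!]_*^2)\le CI_0^2+C\varepsilon X^2$.

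Since $Y^2\le2[\![u]\!]_{K_+}^2$, Eq. 12 gives

$$Z^2\le CI_0^2+C\big(\sqrt\varepsilon+\Delta^2\theta/\alpha\big)(Z^2+I_0^2).$$

If the constant in Eq. 3 is small enough, then $Y^2\le Z^2\le CI_0^2$, with $C$ independent of $\rho$.

**Step 5: removing the finiteness assumption.** By Eq. 2, for small $\varepsilon$, the quantity $\|u_t\|+4\tau\|p_t\|$ grows by a factor of at most $1+1/(4\tau)$ per step. So $Y<\infty$ for $\rho>1+1/(4\tau)$.

The second moments of $(u_t,p_t)$ on the events $\{\xi_t=\xi\}$ obey a finite-dimensional linear recursion. Hence $Y^2$ is a rational power series in $\rho^{-2}$ with non-negative coefficients. If such a series has a finite radius of convergence, it tends to infinity as that radius is approached. Step 4 rules this out for $\rho\ge\rho_0$.

Thus $Y$ is finite at $\rho=\rho_0$, and $Y\le Z\le CI_0$ there. By Eq. 11, also $[\![w]\!]_H\le Y+\sqrt L[\![p]\!]\le CI_0$. Bounding each term of these two series by its sum proves the theorem. ∎

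## D Proof of Theorem 4

The upper bounds on $s^*$ are Lemma 3 and Theorem 1.

For the lower bounds, apply Theorem 2 with
$$L=1,\qquad\mu=1/\kappa,\qquad\tilde\kappa=1/\min_i\pi_i,\qquad\tau=\tau_P+1 .$$
These values are valid for every dataset in $\mathcal D_\kappa$ and every $m$. Fix $\theta\le1$ sufficiently small in terms of $P$. Every $\eta\le\theta$ then satisfies the first two conditions in Eq. 3. When the third also holds, the speed is at least $\alpha/6\asymp\sqrt{\eta/\kappa}$.

If $P$ satisfies detailed balance, then $\Delta=0$. Taking $\eta=\theta$ gives $s^*\ge c_P\kappa^{-1/2}$.

In general, Lemma 2 gives $\Delta\le C_P\eta/m^2$, while $\alpha/\theta\ge\sqrt{\eta/\kappa}$. The third condition therefore holds for
$$\eta=c_P\min\{1,\ m^{8/3}\kappa^{-1/3}\}.$$
This gives $s^*\ge c_P\min\{\kappa^{-1/2},\ m^{4/3}\kappa^{-2/3}\}$. ∎
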